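# A short proof of the convergence rate for adaptive spline knot selection under geometric β-mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, a short proof is given for T.-M. Huang's risk bound for a penalized least squares spline estimator with data-driven knots. The observations are geometrically β-mixing, and the design densities are bounded above and away from zero on $[0,1]$. The errors are centered, independent of the design and have a bounded exponential moment. Suppose that the regression function is in $W_m^2[0,1]$ for an integer $m\ge1$, and that Huang's penalty is used with a scale factor of exact order $a_n(\log n)^{1+\gamma_0}/n$, where $a_n\to\infty$ and $\gamma_0\ge0$. Then the squared $L^2$ risk is $O(a_n(\log n)^{1+\gamma_0}n^{-2m/(1+2m)})$. The proof applies Chernoff's bound on a single net for each spline space. It requires no chaining, peeling, symmetrization or condition numbers for B-spline bases.

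## 1 Introduction

The accuracy of a regression spline depends on its knots, and the best number of knots depends on the unknown smoothness of the regression function. A standard remedy is to choose among spline models by penalized least squares. Birgé and Massart [7] and Barron, Birgé and Massart [5] developed the general theory, and Baraud, Comte and Viennet [3] treated β-mixing regression.

Huang [9] proposed a criterion that selects the order, the knots and a bound on the coefficients, and that involves neither the error variance nor the mixing coefficients. The main result of [9], Theorem 2 there, states that the resulting estimator adapts to Sobolev smoothness up to a factor $a_n(\log n)^{1+\gamma_0}$. Its proof first develops an inequality for general contrasts by chaining, peeling and coupling. It then computes local entropies from the conditioning of B-spline bases, sums over all knot configurations and integrates a tail bound.

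The purpose of this paper is to prove that result directly. The argument rests on two observations.

1. The least squares contrast is a quadratic form plus a linear form. Each is controlled by its values on one net of mesh $1/2$, in any norm. With a norm that combines the $L^2$ norm and the sup norm, Chernoff's bound applies on the net, and only the dimension of the space matters.
2. The penalty in [9] already pays for the whole dyadic grid containing the knots. All knot configurations on that grid can therefore be handled in one linear space.

Only elementary probability and textbook properties of B-splines are used. The inequality for general contrasts (Theorem 1 in [9]) is not needed and is not reproved. Section 2 gives the deviation bound that replaces it, and Section 3 gives the convergence rate. The proofs are in Section 5.

## 2 Error Control for the Least Squares Contrast

The observations are $(X_i,Y_i)$, $i=1,\ldots,n$, with
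$$Y_i=s(X_i)+W_i, \tag{1}$$
where $s$ is a function on $[0,1]$. Write $Z_i=(X_i,W_i)$. Let $\|\cdot\|$ be the norm of $L^2[0,1]$, and let $\|g\|_\infty=\sup_{[0,1]}|g|$. The following assumptions are imposed in [9]. Their constants do not depend on $i$, and stationarity is not required.

**Assumption A1.** Each $X_i$ takes values in $[0,1]$ and has a Lebesgue density lying between $k_1>0$ and $k_2<\infty$ there.

**Assumption A2.** Each $W_i$ is independent of $X_i$, with $EW_i=0$ and $Ee^{\alpha|W_i|}\le\Gamma$, where $\alpha>0$ and $\Gamma\ge1$.

**Assumption A3.** There are $\gamma_1,\gamma_2>0$ such that $\beta_L\le\gamma_1e^{-\gamma_2L}$ for all $L\ge1$. Here $\beta_L$ is the supremum over $p$ of the total variation distance between the joint law of $(Z_i)_{i\le p}$ and $(Z_i)_{i\ge p+L}$ and the product of their two laws.

For a function $f(x,w)$, put
$$\nu_n(f)=\frac1n\sum_{i=1}^n\big[f(Z_i)-Ef(Z_i)\big].$$
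If $g=u-s$, then
$$(Y_i-u(X_i))^2-(Y_i-s(X_i))^2=g(X_i)^2-2W_ig(X_i). \tag{2}$$
The quantity to be controlled is thus $\nu_n(g^2-2wg)$, where $g^2-2wg$ denotes the function $(x,w)\mapsto g(x)^2-2wg(x)$.

**Theorem 1.** *Suppose that A1–A3 hold and $\tau>0$. There are constants $C_0$ and $n_0$, depending only on $\tau$ and the constants in A1–A3, with the following property. Let $n\ge n_0$, and let $V$ be a non-random linear space of bounded measurable functions on $[0,1]$ of dimension at most $D$. Then, with probability at least $1-n^{-3}$,*
$$|\nu_n(g^2-2wg)|\le\tau\|g\|^2+C_0(1+\|g\|_\infty^2)\frac{(D+\log n)\log n}{n}\quad\text{for all }g\in V. \tag{3}$$

Section 5.1 contains the proof.

**Remark 1.** The ingredients have well-known precedents.

- The net argument is the usual one for the norm of a random matrix [11, Chapter 4], applied here with a non-Euclidean norm.
- The closest result for two norms known to us is Theorem 2 of Baraud [2]. It uses generic chaining to control a process on the intersection of two balls in a finite-dimensional space.
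- The comparison with independent variables is the standard blocking device; see Yu [12]. Barrera and Gobet [4] give a version for non-stationary samples.
- For bounded independent data, bounds depending only on the dimension follow from local Rademacher complexities [6, 10], by way of symmetrization, contraction and Talagrand's inequality. Audibert and Catoni [1] survey such bounds and give a PAC-Bayesian alternative for a different estimator.

A direct discretization at mesh $1/n$ would replace $D$ by $D\log n$ in (3). That would not suffice below when $\gamma_0<1$ and $a_n$ grows slowly.

## 3 Application to Adaptive Knot Selection

We first recall the estimator of [9]. A model has an index $j=(b,q,\xi_1,\ldots,\xi_k)$, where $b$ and $q$ are positive integers and $0<\xi_1<\cdots<\xi_k<1$ are dyadic rationals. Let $J_j$ be the least $J\ge1$ for which all the $\xi_i$ are multiples of $2^{-J}$. The model $S_j$ consists of the splines of order $q$ on $[0,1]$ with simple interior knots $\xi_1,\ldots,\xi_k$ whose B-spline coefficients lie in $[-b,b]$. The B-splines have $q$-fold boundary knots and are normalized to sum to one, so $\|u\|_\infty\le b$ for $u\in S_j$.

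Let $\{a_n\}$, $\{\ell_n\}$ and $\{\delta_n\}$ be positive sequences such that
$$a_n\to\infty,\qquad \ell_n=O(n/\log n),\qquad \delta_n\to\infty,\qquad \delta_n=o(n^{\epsilon})\ \text{ for every }\epsilon>0. \tag{4}$$
The hypotheses of [9] imply (4). Put $\varepsilon_n=a_n/\ell_n$ and
$$\Lambda=\{j:\ 2^{J_j}+q+b\le n,\ \ 4b^2\le\delta_n\}.$$
For a constant $\lambda\ge1$, the penalty is
$$\eta_j=4\varepsilon_nb^2\Big((k+q)\log B_j'+\lambda\big[(\log2)2^{J_j}+q+b\big]\Big),$$
where
$$B_j'=\sqrt{2\pi e}\,\Big(\tfrac12+q^{3/2}(2q+1)9^{q-1}\sqrt{\Delta_j}\Big)$$
and $\Delta_j$ is the ratio of the largest to the smallest gap between $0,\xi_1,\ldots,\xi_k,1$. Since $B'_j>1$,
$$\eta_j\ge2\varepsilon_nb^2(2^{J_j}+q). \tag{5}$$
With $R_n(u)=n^{-1}\sum_{i=1}^n(Y_i-u(X_i))^2$, let $(\hat j,\hat s)$ be any measurable minimizer of $R_n(u)+\eta_j$ over $j\in\Lambda$ and $u\in S_j$.

**Theorem 2.** *Suppose that (1), A1–A3 and (4) hold, and that $s\in W_m^2[0,1]$ for an integer $m\ge1$. Then*
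$$E\|\hat s-s\|^2=O\big(\varepsilon_n^{2m/(1+2m)}+\varepsilon_n\big). \tag{6}$$
*In particular, if $\ell_n$ has exact order $n(\log n)^{-(1+\gamma_0)}$ for some $\gamma_0\ge0$, then*
$$E\|\hat s-s\|^2=O\big(a_n(\log n)^{1+\gamma_0}n^{-2m/(1+2m)}\big). \tag{7}$$

Section 5.2 contains the proof. For $\gamma_0>0$, (7) is Theorem 2 of [9]. As in [9], $m$ is an integer; there $m+1$ serves as a spline order.

**Remark 2.** The condition on $\ell_n$ is written in [9] as $\ell_n=O(n(\log n)^{-(1+\gamma_0)})$. The proof there uses it as an exact order when it bounds the penalty of the comparison model, and this reading is necessary.

To see this, take independent uniform $X_i$, $W_i=0$, $s(x)=e^x$, $a_n=\ell_n=\log n$ and $\delta_n=\sqrt{\log n}$. The penalties then do not depend on $n$. Comparison with $u=0$ in the model $j_0=(1,1,1/2)$ gives $\eta_{\hat j}\le e^2+\eta_{j_0}$. By (5), $\hat j$ stays in a fixed finite set. Since $s$ is not a spline, the risk stays away from zero, and (7) fails. The bound (6) holds under either reading.

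## 4 Conclusion

Under A1–A3, the convergence rate in [9] follows from one net bound for each dyadic spline space and the defining inequality of the estimator. The same proof allows $\gamma_0=0$. When $\varepsilon_n\le1$, it also lowers the extra factor $a_n(\log n)^{1+\gamma_0}$ in (7) to its power $2m/(1+2m)$.

## 5 Proofs

### 5.1 Proof of Theorem 1

**Reduction to finitely many functions.** Let $r>0$ be a number to be chosen below, and give $V$ the norm
$$N(g)=\max\big(\|g\|/r,\ \|g\|_\infty\big).$$
Let $\mathcal B$ be its unit ball, and let $T$ be a maximal subset of $\mathcal B$ whose points are more than $1/2$ apart. The balls of radius $1/4$ around these points are disjoint and lie in $\frac54\mathcal B$. Comparing volumes gives $|T|\le5^D$.

By maximality, every point of $\mathcal B$ is within $1/2$ of $T$. Hence any linear functional $\Phi$ on $V$ satisfies $\sup_{\mathcal B}|\Phi|\le\max_T|\Phi|+\frac12\sup_{\mathcal B}|\Phi|$, so that
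$$|\Phi(g)|\le2N(g)\max_{t\in T}|\Phi(t)|\quad\text{for all }g\in V. \tag{8}$$

Let $\mathcal F$ consist of the functions $t(x)t'(x)$ and $\alpha w\,t(x)$ with $t,t'\in T$. Then $|\mathcal F|\le2\cdot25^D$. Put $M=\max_{f\in\mathcal F}|\nu_n(f)|$. Applying (8) to each factor of $g\cdot g$ in turn, and once to $wg$, gives
$$|\nu_n(g^2)|\le4N(g)^2M,\qquad|\nu_n(2wg)|\le4\alpha^{-1}N(g)M.$$
Let $\kappa=\tau/(4+4\alpha^{-1})$. On the event $\{M\le\kappa r^2\}$, every $g\in V$ therefore satisfies
$$|\nu_n(g^2-2wg)|\le\tau r^2\max\big(1,N(g)^2\big)\le\tau\|g\|^2+\tau r^2(1+\|g\|_\infty^2). \tag{9}$$
It remains to bound $P(M>\kappa r^2)$.

**Chernoff's bound.** For $f\in\mathcal F$, write $f(Z_i)=t(X_i)H_i$, where $H_i$ is $t'(X_i)$ or $\alpha W_i$. Since $T\subset\mathcal B$, Assumptions A1 and A2 give
$$|t|\le1,\qquad Et(X_i)^2\le k_2r^2,\qquad E\big(e^{|H_i|}\mid X_i\big)\le e\Gamma.$$
Thus $E|f(Z_i)|^p\le p!\,e\Gamma k_2r^2$ for all integers $p\ge2$. With $K=2e\Gamma k_2$, expanding the exponential shows that, for $|\theta|\le1/2$,
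$$Ee^{\theta f(Z_i)}\le1+\theta Ef(Z_i)+K\theta^2r^2\le\exp\big(\theta Ef(Z_i)+K\theta^2r^2\big).$$
Take $\theta=\min(1/2,\kappa/(2K))$ and $c=\theta\kappa/2$, so that $\theta\kappa-K\theta^2\ge c$. If the variables $Z_i$, $i\in I$, are independent, Markov's inequality with $\pm\theta$ gives
$$P\Big(\Big|\sum_{i\in I}[f(Z_i)-Ef(Z_i)]\Big|>\kappa r^2|I|\Big)\le2e^{-cr^2|I|}. \tag{10}$$

**Dependence.** Let $L=\lceil5\gamma_2^{-1}\log n\rceil$, and let $n$ be large enough that $L\le n$. Divide $\{1,\ldots,n\}$ into its $L$ residue classes modulo $L$. Each class $I$ has at least $\lfloor n/L\rfloor\ge n/(2L)$ elements.

By the definition of $\beta_L$, making the last coordinate of $(Z_i)_{i\in I}$ independent of the earlier ones changes the law by at most $\beta_L$ in total variation. By induction, this law is within $|I|\beta_L$ of the product of its marginals.

If $M>\kappa r^2$, then for some class $I$ the event in (10) occurs for some $f\in\mathcal F$. For each $I$, bound the probability of this union over $f$ under the product law, and add $|I|\beta_L$. Summing over the classes gives
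$$P(M>\kappa r^2)\le n\beta_L+4L\cdot25^D\exp\Big(-\frac{cr^2n}{2L}\Big).$$
Now choose $r^2=14L(D+\log n)/(cn)$. The right side is at most $\gamma_1n^{-4}+4n^{-6}$, which is at most $n^{-3}$ for large $n$. Since $L\le6\gamma_2^{-1}\log n$ for large $n$, (9) gives (3) with $C_0=84\tau/(c\gamma_2)$. ∎

### 5.2 Proof of Theorem 2

We need the following classical approximation result. For completeness, its usual inductive proof (cf. [8, Chapter XII]) is included at the end of this section.

**Fact 1.** *Let $s\in W_m^2[0,1]$ for an integer $m\ge1$. There are a positive integer $b^*$ and a constant $C^*$ with the following property. For every $J\ge1$, some spline $s^*$ of order $m$ with interior knots $i2^{-J}$, $0<i<2^J$, has B-spline coefficients in $[-b^*,b^*]$ and satisfies $\|s^*-s\|\le C^*2^{-mJ}$.*

**One event for all models.** Let $V_{q,J}$ be the span of $s$ and the splines of order $q$ with interior knots $i2^{-J}$, $0<i<2^J$. Its dimension is at most $2^J+q$, and $u-s\in V_{q,J_j}$ whenever $u\in S_j$.

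Apply Theorem 1 with $\tau=k_1/2$ to each $V_{q,J}$ with $2^J+q\le n$. There are at most $n^2$ such spaces, so (3) holds for all of them on an event $\Omega_n$ with $P(\Omega_n^c)\le1/n$.

Let $j\in\Lambda$, $u\in S_j$ and $g=u-s$. Then $\|g\|_\infty\le b(1+\|s\|_\infty)$. The last term of (3) is therefore at most
$$C_1b^2(2^{J_j}+q)\frac{\log n}{n}+\rho_n,\qquad\text{where }\ \rho_n=C_1\delta_n\frac{(\log n)^2}{n}$$
and $C_1$ does not depend on $j$ or $n$. By (4), $n\varepsilon_n/\log n\to\infty$. So (5) shows that, for large $n$, this bound is at most $\eta_j+\rho_n$ simultaneously for all $j\in\Lambda$.

By (2), A1 and A2, the expectation of $R_n(u)-R_n(s)$ lies between $k_1\|g\|^2$ and $k_2\|g\|^2$, and its centered part is $\nu_n(g^2-2wg)$. Hence, on $\Omega_n$, for all $j\in\Lambda$ and $u\in S_j$,
$$\frac{k_1}{2}\|u-s\|^2-\rho_n\ \le\ R_n(u)+\eta_j-R_n(s)\ \le\ 2k_2\|u-s\|^2+2\eta_j+\rho_n. \tag{11}$$

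**The risk bound.** The pair $(\hat j,\hat s)$ minimizes the middle expression in (11). Use the left inequality for this pair and the right inequality for any other pair. On $\Omega_n$, this gives
$$\frac{k_1}{2}\|\hat s-s\|^2\le2k_2\|u-s\|^2+2\eta_j+2\rho_n.$$
On $\Omega_n^c$ we still have $\|\hat s-s\|\le\sqrt{\delta_n}+\|s\|_\infty$, so that event contributes $O(\delta_n/n)=O(\rho_n)$ to the risk. Consequently, for a constant $C_2$ and all large $n$,
$$E\|\hat s-s\|^2\le C_2\Big(\inf_{j\in\Lambda,\ u\in S_j}\big[\|u-s\|^2+\eta_j\big]+\rho_n\Big). \tag{12}$$

**The comparison model.** Let $J$ be the least positive integer with $2^J\ge\varepsilon_n^{-1/(1+2m)}$, so that $2^J\le2+2\varepsilon_n^{-1/(1+2m)}$. Take $s^*$ from Fact 1. It belongs to $S_{j^*}$, where
$$j^*=(b^*,m,2^{-J},2\cdot2^{-J},\ldots,1-2^{-J}).$$
For large $n$ we have $\varepsilon_n\ge1/n$, and hence $2^J\le2+2n^{1/3}$. Since $\delta_n\to\infty$, it follows that $j^*\in\Lambda$ for large $n$.

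The knots of $j^*$ are equally spaced, so $B'_{j^*}$ depends only on $m$, and $\eta_{j^*}=O(\varepsilon_n2^J)$. Thus
$$\|s^*-s\|^2+\eta_{j^*}=O\big(2^{-2mJ}+\varepsilon_n2^J\big)=O\big(\varepsilon_n^{2m/(1+2m)}+\varepsilon_n\big).$$
By (4), $\rho_n=o(n^{-2m/(1+2m)})=o(\varepsilon_n^{2m/(1+2m)})$. Now (12) gives (6).

Finally, if $\ell_n$ has the stated exact order, then $\varepsilon_n$ has exact order $A_n/n$, where $A_n=a_n(\log n)^{1+\gamma_0}\to\infty$. Both terms in (6) are then $O(A_nn^{-2m/(1+2m)})$, which is (7). ∎

**Proof of Fact 1.** Put $h=2^{-J}$, and let $\phi_0,\ldots,\phi_p$ be the B-splines of order $m$ for the given knots. We use two standard properties [8, Chapters IX–X].

- The $\phi_l$ are non-negative, sum to one and are supported on intervals of length at most $mh$.
- If $m\ge2$ and $\psi_1,\ldots,\psi_p$ are the B-splines of order $m-1$ with the same interior knots, then $\int_0^x\psi_i=\big(\int_0^1\psi_i\big)\sum_{l\ge i}\phi_l(x)$.

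Choose $x_l$ in the support of $\phi_l$, and set $Qf=\sum_lf(x_l)\phi_l$ for $f\in W_1^2[0,1]$. By the first property, $|f(x)-Qf(x)|$ is at most the integral of $|f'|$ over $[x-mh,x+mh]\cap[0,1]$. The Cauchy–Schwarz inequality and Fubini's theorem give
$$\|f-Qf\|\le2mh\|f'\|. \tag{13}$$
For $m=1$, take $s^*=Qs$, whose coefficients are bounded by $\|s\|_\infty$.

For $m\ge2$, induction applied to $s'$ provides $v=\sum_ic_i\psi_i$ with $|c_i|\le b'$ and $\|s'-v\|\le C'h^{m-1}$, where $b'$ and $C'$ do not depend on $J$. Let $G(x)=\int_0^xv$. By the second property, $G$ is a spline of order $m$ with coefficients $\sum_{i\le l}c_i\int_0^1\psi_i$. These are bounded by $b'$, because the $\psi_i$ are non-negative and sum to one.

Take $s^*=G+Q(s-G)$. Its coefficients are bounded by $2b'+\|s\|_\infty$, and (13) with $f=s-G$ gives $\|s-s^*\|\le2mC'h^m$. ∎
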